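\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nG}[1]{\|#1\|_{\Gamma}}
\newcommand{\nS}[1]{\|#1\|_{*}}

\begin{document}
\title{Efficient online estimation and recursive confidence intervals\\ in Hilbert spaces without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The central limit theorem for averaged stochastic gradient algorithms in Hilbert spaces, and the recursive estimation of their variance, rest on a Hessian bounded from below. This excludes functional logistic regression and unpenalized kernel methods. We first show that the restriction is intrinsic: without a spectral gap, no vanishing step sequence makes the averaged algorithm $\sqrt n$-consistent for all regular linear functionals and all starting points. We then construct a one-pass estimator which stores six vectors and is asymptotically normal, with the sandwich variance, for every regular linear functional. The Hessian need only be injective, and the minimizer is subject to no source condition. A recursive, inversion-free variance estimate gives confidence intervals that are asymptotically valid uniformly over all continuous linear functionals, regular or not. In logistic regression their length has the local minimax order, and they are exact and efficient at regular functionals. The results cover functional logistic regression with an arbitrary Gaussian design, least squares with any continuous kernel on a compact space, and logistic regression with smooth kernels.
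\end{abstract}

\section{Introduction}

When curves or other high dimensional observations arrive in a stream, one would like to update both an estimate and a measure of its accuracy without revisiting the data. We consider this question for
\[
m:=\arg\min_{h\in H}G(h),\qquad G(h):=\E[g(X,h)],
\]
where $H$ is a separable Hilbert space. The standard tool is the averaged stochastic gradient algorithm \cite{Rup,PJ}. Godichon-Baggioni \cite{GB} proved that it is asymptotically normal in $H$ with variance $\Gamma^{-1}\Sigma'\Gamma^{-1}$, where $\Gamma$ is the Hessian of $G$ at $m$ and $\Sigma'$ is the variance of the gradient there. He also gave a recursive estimate of this variance. In finite dimension, such estimates have since been studied in detail \cite{CLTZ,ZCW,WZLW,NH,BNS}.

These works assume a \emph{spectral gap}: $\Gamma\succeq\lambda_{\min}I$ with $\lambda_{\min}>0$. A gap exists for geometric quantiles, one of the two examples of \cite{GB}. The other example, logistic regression, is treated there only in $\mathbb R^d$, and necessarily so. In a well specified likelihood model $\Gamma=\Sigma'$, so a square integrable gradient makes $\Gamma$ trace class, and a gap then forces $\dim H<\infty$.

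Without a gap, prediction errors are well understood \cite{BM,Bach,DB}, but much less is known about online inference. For kernel least squares, Liu, Shang and Yang \cite{LSY} obtain bootstrap intervals and bands. They assume polynomially decaying eigenvalues, bounded eigenfunctions and a summability condition on the target. Functional linear models are treated in \cite{Xie,JLS}, least squares in growing dimension in \cite{ABG}, and sieves in \cite{Sieve}. Among offline results, we mention \cite{CH,SC} for functional regression. For ridge regression, Tuo and Zou \cite{TZ} show that a penalty of order $1/n$ suits a wide class of functionals on Sobolev spaces, and Hirshberg, Maleki and Zubizarreta \cite{HMZ} prove efficiency for a retargeted mean.

We ask whether, for a general smooth loss with no gap, a single one-pass estimator can be efficient for all the functionals $\ip wm$ that have a finite information bound. This is a plug-in property in the spirit of Bickel and Ritov \cite{BR}. We also ask whether confidence intervals can be computed recursively without knowing which functionals these are. We show that the averaged algorithm with vanishing steps fails, and that a modification of it answers both questions. For logistic regression with a Gaussian design, this requires no condition on the eigenvalues of the design, on $m\in H$ or on $w\in H$. To our knowledge, no such guarantee was available for a one-pass method.

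The algorithm combines two known devices. The first is the online Newton step of Bach and Moulines \cite{BM}, which runs a linear recursion around a preliminary estimate. The second is momentum of Nesterov type, as used in \cite{JKKNS,VF,CDF,SDDG}. Here momentum keeps the step of order one in the flat directions, while the fluctuations of the iterates vanish in every fixed direction. Proposition \ref{prop:block} turns this into an expansion that is uniform over all $w$, and is the core of the proofs.

Section \ref{sec:ass} states the assumptions. Section \ref{sec:alg} contains the negative result, the new algorithm and its limit theorems. Section \ref{sec:var} deals with the variance and the confidence intervals, and Section \ref{sec:app} with applications. Proofs are gathered in Section \ref{sec:proofs} and in the Appendix.

\section{Assumptions}\label{sec:ass}

We write $u\otimes v$ for the operator $h\mapsto\ip uhv$, and $\preceq$ for the order on self-adjoint operators. Let $A_h:=\nabla^2_hg(X,h)$, $\xi:=\nabla_hg(X,m)$ and $\Sigma':=\E[\xi\otimes\xi]$.
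\begin{itemize}
\item[\textbf{(H1)}] The functions $g(x,\cdot)$ and $G$ are twice continuously differentiable, and $G$ is convex. Its gradient is $\E[\nabla_hg(X,h)]$, and its Hessian $\Gamma_h$ satisfies $\Gamma_hu=\E[A_hu]$. There is $m\in H$ with $\nabla G(m)=0$, and $\Gamma:=\Gamma_m$ is injective.
\end{itemize}
Define
\[
\nG u^2:=\ip{\Gamma u}u,\qquad \nS w:=\sup_{\nG u\le1}\ip wu,\qquad r_n^2(w):=\ip{(\Gamma+n^{-1}I)^{-1}w}{w}.
\]
We call $w$ \emph{regular} if $\nS w<\infty$. Equivalently, $w=\Gamma^{1/2}v$ for some $v\in H$, and then $\nS w=\|v\|$. For every $w$, the sequence $r_n(w)$ increases to $\nS w$.

The next assumptions involve constants $K\ge1$ and $\theta\in[0,1/3)$. The case $\theta=0$ is enough for all our applications except kernel logistic regression.
\begin{itemize}
\item[\textbf{(H2)}] With $\pi(e):=K\|e\|^\theta\nG e^{1-\theta}$, for all $h,u\in H$,
\[
|\ip{(\Gamma_h-\Gamma)u}u|\le\min\{K,\pi(h-m)\}\,\nG u^2 .
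\]
\item[\textbf{(H3)}] We have $\Sigma'\preceq K\Gamma$ and $\E\|\Gamma^{-\theta/2}\xi\|^2<\infty$. Moreover, for all $h\in H$,
\[
\E\|\nabla_hg(X,h)-\xi\|^2\le K\ip{\nabla G(h)}{h-m}.
\]
\item[\textbf{(H4)}] There is a trace class operator $Q$, with $0\preceq Q\preceq\Gamma$, such that for every $\epsilon>0$ there is $\kappa_\epsilon$ satisfying, for all $h,u\in H$ and all bounded $M\succeq0$,
\begin{align*}
\textbf{(a)}\quad&\E[(A_h-\Gamma_h)M(A_h-\Gamma_h)]\preceq\big(\epsilon\|M\|_{op}+\kappa_\epsilon\tr(QM)\big)\Gamma,\\
\textbf{(b)}\quad&\E\ip\xi u^4\le\big(\epsilon\|u\|^2+\kappa_\epsilon\nG u^2\big)\nG u^2 .
\end{align*}
\end{itemize}
For the confidence intervals only, we also need the noise to be nondegenerate.
\begin{itemize}
\item[\textbf{(H5)}] There is $\sigma_0>0$ such that $\Sigma'\succeq\sigma_0^2\Gamma$.
\end{itemize}
These are smoothness and moment conditions, measured relative to $\Gamma$. In regression, (H4) holds if the design has bounded kurtosis, and also if it has compact support.

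The letters $C,c$ denote positive constants that may change from line to line. They may depend on the model and on the parameters of the algorithm, but not on $n$, on $w$ or on the block index introduced below.

\begin{rmq}
We record three consequences, with $e=h-m$. A symmetric bilinear form has the same norm as its quadratic form, so (H2) gives
\begin{equation}\label{eq:rel}
\nS{(\Gamma_h-\Gamma)u}\le\min\{K,\pi(e)\}\nG u .
\end{equation}
By convexity, (H2) and the identity $\pi(te)=t\pi(e)$,
\begin{equation}\label{eq:curv}
\ip{\nabla G(h)}e\ge\nG e^2\int_0^1(1-t\pi(e))_+\,dt\ge\frac{\nG e^2}{2\max\{1,\pi(e)\}} .
\end{equation}
Finally, (H2) and (H4a) with $M=I$ give $\E\|A_{h'}u\|^2\le C\nG u^2$ for all $h'$. Integrating the Hessian along $[m,h]$, we get
\begin{equation}\label{eq:lip}
\E\ip{A_he}u^2+\E\ip{\nabla_hg(X,h)-\xi}u^2\le C\|e\|^2\nG u^2 .
\end{equation}
\end{rmq}

\section{The algorithms and their asymptotic behavior}\label{sec:alg}

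Let $X_1,X_2,\dots$ be independent copies of $X$, and let $\xi_i:=\nabla_hg(X_i,m)$.

\subsection{The averaged algorithm needs a spectral gap}
The usual algorithm is
\[
m_{n+1}=m_n-\gamma_n\nabla_hg(X_{n+1},m_n),\qquad\overline m_n=\frac1n\sum_{k=1}^nm_k .
\]
Without a gap, one could hope that its central limit theorem survives at least for regular functionals. Even tightness fails.

\begin{theo}\label{th:neg}
Suppose that (H1) and (H2) hold, that $0\preceq\nabla_h^2g(x,h)\preceq L_0I$ for some $L_0$ and all $x,h$, and that $0$ belongs to the spectrum of $\Gamma$. Let $\gamma_n\ge0$ be any deterministic sequence tending to $0$. Then the set of pairs $(m_1,v)\in H^2$ for which the sequence $\sqrt n\ip{\Gamma^{1/2}v}{\overline m_n-m}$ is tight is meagre in $H^2$.
\end{theo}

A constant step is no remedy, since $\overline m_n$ is then in general inconsistent for nonquadratic losses \cite{BM,DDB}.

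\subsection{An averaged Newton step with momentum}
Cut the stream into blocks. Block $j\ge0$ consists of the $N=2^j$ observations $X_{j,k}:=X_{N+k-1}$, $1\le k\le N$. In this block we use
\[
T:=N^{1/(2-\theta)},\qquad\eta:=N^{-1/10},\qquad\rho:=\eta^2,
\]
and we usually drop the index $j$. Fix any $p_0\in H$.

A first recursion prepares the \emph{support point} of the next block:
\begin{equation}\label{eq:pilot}
x_0=p_0,\qquad x_k=x_{k-1}-\frac TN\nabla_hg(X_{j,k},x_{k-1}),\qquad p_{j+1}:=\frac1N\sum_{k=0}^{N-1}x_k .
\end{equation}
A second recursion runs on the same observations, with the gradient linearized at $p_j$. Put $g_k:=\nabla_hg(X_{j,k},p_j)$ and $A_k:=\nabla_h^2g(X_{j,k},p_j)$. Starting from $y_0=z_0=p_j$, set $d_k=g_k+A_k(y_{k-1}-p_j)$ and
\begin{equation}\label{eq:mom}
z_k=z_{k-1}-d_k,\qquad y_k=(1-\rho)y_{k-1}+\rho z_k-\eta d_k .
\end{equation}
The estimator is the average of all the $y$'s computed so far, in all blocks:
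\[
\widehat m_n=\widehat m_{n-1}+\frac1n(y_k-\widehat m_{n-1}),\qquad n=2^j+k-1 .
\]
Six elements of $H$ are stored. Each observation costs two gradients and one Hessian--vector product, and the sample size need not be known in advance.

To state the limit, note that $\E\ip u\xi^2\le K\|\Gamma^{1/2}u\|^2$ by (H3). The map $\Gamma^{1/2}u\mapsto\ip u\xi$ therefore extends to a bounded operator $\mathcal L$ from $H$ to the centered square integrable functions of $X$. For $w=\Gamma^{1/2}v$, let
\[
\ell_w:=\mathcal Lv,\qquad\sigma^2(w):=\E[\ell_w(X)^2].
\]
These give a meaning to $\ip{\Gamma^{-1}w}\xi$ and to the sandwich variance $\ip{\Gamma^{-1}\Sigma'\Gamma^{-1}w}w$.

\begin{theo}\label{th:reg}
Suppose that (H1) to (H4) hold. For every starting point $p_0$ and every regular $w$,
\[
\sqrt n\ip w{\widehat m_n-m}=-\frac1{\sqrt n}\sum_{i=1}^n\ell_w(X_i)+o_P(1).
\]
In particular, this sequence converges in law to $\mathcal N(0,\sigma^2(w))$.
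\end{theo}

The same estimator admits a Gaussian approximation for all functionals, on the scale $r_n(w)$.

\begin{theo}\label{th:all}
Suppose that (H1) to (H4) hold. The deterministic quadratic forms $V_n$ defined in \eqref{eq:VW} satisfy $0\le V_n(w)\le Cr_n^2(w)$, and for every $t\in\mathbb R$,
\[
\sup_{w\ne0}\left|\E\exp\Big(it\,\frac{\sqrt n\ip w{\widehat m_n-m}}{r_n(w)}\Big)-\exp\Big(-\frac{t^2V_n(w)}{2r_n^2(w)}\Big)\right|\longrightarrow0 .
\]
\end{theo}

The optimality of $\sigma^2(w)$ and of the rate $r_n(w)/\sqrt n$ is discussed in Remark \ref{rmq:opt}.

\section{Recursive estimation of the variance}\label{sec:var}

\subsection{Existing estimators}
The plug-in estimator of \cite{CLTZ} inverts an estimated Hessian, whereas here $\Gamma^{-1}$ is unbounded. The estimators of \cite{GP,GB,ZCW,WZLW} sum the iterates over windows that are long compared with the relaxation time $1/(\lambda_{\min}\gamma_n)$ and short compared with $n$. Without a gap there are no such windows.

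We start instead from the multiplier bootstrap of \cite{FXY}. Since \eqref{eq:mom} is linear, the conditional variance of a perturbed run can be propagated exactly, without simulation. We also give the starting point of each block a variance $\tau I$. This plays the role of the prior in the conservative credible intervals of \cite{KVZ}.

\subsection{A recursive, inversion-free estimate}
Fix $\tau\ge0$. In each block, define on $H^3$
\[
F_k:=\begin{pmatrix}(1-\rho)I-(\rho+\eta)A_k&\rho I&0\\-A_k&I&0\\(1-\rho)I-(\rho+\eta)A_k&\rho I&I\end{pmatrix},\qquad
f_k:=\begin{pmatrix}(\rho+\eta)g_k\\g_k\\(\rho+\eta)g_k\end{pmatrix},
\]
\begin{equation}\label{eq:cov}
\mathcal C_0:=\tau\begin{pmatrix}I&I&0\\I&I&0\\0&0&0\end{pmatrix},\qquad\mathcal C_k=F_k\mathcal C_{k-1}F_k^*+f_k\otimes f_k .
\end{equation}
Let $\mathcal C^{33}_{j,k}$ be the lower right entry of $\mathcal C_k$ in block $j$, and let $n_j$ be the number of observations of block $j$ among $X_1,\dots,X_n$. The estimate is
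\[
\Sigma_n:=\frac1n\sum_{j\le\log_2n}\mathcal C^{33}_{j,n_j}.
\]
It is nonnegative by construction. For generalized linear models $A_k$ has rank at most one, so an update costs $O(d^2)$ operations when vectors have $d$ coordinates, as in \cite{GB}.

\begin{theo}\label{th:var}
Suppose that (H1) to (H4) hold. The deterministic quadratic forms $W_n$ defined in \eqref{eq:VW} satisfy $0\le W_n(w)\le Cr_n^2(w)$, and for every $\epsilon>0$,
\[
\sup_{w\ne0}\Pb\Big(\big|\ip{\Sigma_nw}w-V_n(w)-\tau W_n(w)\big|>\epsilon\,r_n^2(w)\Big)\longrightarrow0 .
\]
If $w$ is regular, then $\ip{\Sigma_nw}w\to\sigma^2(w)$ in probability, whatever $\tau$.
\end{theo}

For $\delta\in(0,1)$, let $\mathsf z$ be the standard normal quantile of order $1-\delta/2$. Let $\mathcal I_n(w)$ be the interval with center $\ip w{\widehat m_n}$ and half-length $\mathsf z\sqrt{\ip{\Sigma_nw}w/n}$.

\begin{cor}\label{cor:ci}
Suppose that (H1) to (H5) hold.
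\begin{enumerate}
\item[(i)] If $\tau>0$, then
\[
\liminf_{n\to\infty}\ \inf_{w\in H}\ \Pb\big(\ip wm\in\mathcal I_n(w)\big)\ge1-\delta .
\]
Moreover, with probability tending to one uniformly in $w$, the length of $\mathcal I_n(w)$ lies between $c\,r_n(w)/\sqrt n$ and $C\,r_n(w)/\sqrt n$.
\item[(ii)] For every $\tau\ge0$ and every regular $w\ne0$, the coverage tends to $1-\delta$.
\item[(iii)] If $\tau=0$, the coverage also tends to $1-\delta$ whenever $r_n^2(w)\asymp n^\beta$ for some $\beta\in(0,1)$.
\end{enumerate}
\end{cor}

\begin{rmq}
The results are asymptotic, for a fixed law of $X$. The uniformity concerns the coverage of each interval, and does not give a simultaneous band. Unlike the method of \cite{GB}, ours uses second derivatives of the loss. The exponents of $\eta$ and $\rho$ were chosen to simplify the proofs and have not been tuned for finite samples.
\end{rmq}

\section{Applications}\label{sec:app}

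Let $X=(U,Y)$, where $U\in H$, $\E\|U\|^2<\infty$ and $\Gamma_U:=\E[U\otimes U]$ is injective. We consider two kinds of design.
\begin{itemize}
\item[\textbf{(D1)}] There is $\kappa$ such that $\E\ip Uu^4\le\kappa\ip{\Gamma_Uu}u^2$ for all $u\in H$.
\item[\textbf{(D2)}] $U$ takes its values in a compact subset of $H$.
\end{itemize}
Every Gaussian $U$ satisfies (D1). Now let $H$ be the reproducing kernel Hilbert space of a continuous kernel $\mathsf k$ on a compact metric space, and let $U=\mathsf k(\cdot,Z)$ with $Z$ of full support. Then (D2) holds and $\Gamma_U$ is injective.

\subsection{Functional logistic regression}
Let $Y\in\{-1,1\}$ and $g(X,h)=\log(1+\exp(-Y\ip Uh))$.

\begin{prop}\label{prop:logit}
Suppose that (D1) holds and that $G$ has a minimizer. Then (H1) to (H5) hold with $\theta=0$.
\end{prop}

The model may be misspecified. When it is well specified, the true parameter is the minimizer, and it may be any element of $H$.

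\begin{rmq}[Optimality]\label{rmq:opt}
Consider the well specified model. Then $\Sigma'=\Gamma$, so
\[
\sigma^2(w)=\nS w^2=\sup_{u\neq 0}\frac{\ip wu^2}{\nG u^2}.
\]
This is the supremum of the Cram\'er--Rao bounds of the submodels $t\mapsto m+tu$. The regular functionals are thus exactly those with a finite information bound, and $\widehat m_n$ attains the bound for each of them.

For general $w$, consider parameters $m+h_n$ with $\|h_n\|^2+n\nG{h_n}^2\le1$. The maximum of $\ip w{h_n}$ over this set is $r_n(w)/\sqrt n$, a modulus of continuity as in \cite{Don}. The Kullback--Leibler divergence between the laws of the sample under $m+h_n$ and under $m$ is at most $n\ip{\Gamma_Uh_n}{h_n}/8$. This is bounded, because $\Gamma_U\preceq C\Gamma$ (Appendix \ref{app:ex}), so the laws are contiguous. Hence our error remains $O_P(r_n(w)/\sqrt n)$ along all such sequences. Conversely, an estimator with error $o_P(r_n(w)/\sqrt n)$ at $m$ has error $(1+o_P(1))r_n(w)/\sqrt n$ at the maximizing $h_n$. So $r_n(w)/\sqrt n$ is the local minimax order.
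\end{rmq}

\subsection{Least squares and kernel methods}

\begin{prop}\label{prop:kernel}
Assumptions (H1) to (H5) hold in the following two cases.
\begin{enumerate}
\item[(i)] The loss is $\frac12(Y-\ip Uh)^2$, the design satisfies (D1) or (D2), and $Y=\ip Um+R$ with $\E[RU]=0$, $\E[R^2|U]\ge c$ and $\E[R^4|U]\le C$. Here $\theta=0$.
\item[(ii)] The loss is logistic, $G$ has a minimizer, and $U=\mathsf k(\cdot,Z)$. The variable $Z$ has a density on $[0,1]^d$ bounded away from $0$ and $\infty$, and the space $H$ of the kernel embeds continuously in the Sobolev space $H^s([0,1]^d)$ for some $s>3d/2$. Here $\theta=d/(2s)$.
\end{enumerate}
\end{prop}

Case (ii) includes the Gaussian kernel and the Mat\'ern kernels of smoothness larger than $d$. For kernel designs, the choice $w=\mathsf k(\cdot,t)$ gives intervals for the value $m(t)$ that are valid uniformly in $t$, for every $m\in H$. If $\dim H=\infty$, Theorem \ref{th:neg} applies to all the examples of this section in which $U$ is bounded.

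\section{Proofs}\label{sec:proofs}

\subsection{Decompositions of the algorithm}
Let $S$ be a bounded self-adjoint operator. Consider \eqref{eq:mom} with $y_0=z_0$ and $d_k=Sy_{k-1}+v_k$. We call this the recursion with operator $S$ and input $(v_k)$. When $y_0=0$, linearity gives polynomials $\psi_1,\psi_2,\dots$, depending on $N$, such that $y_k=-\sum_{i=1}^k\psi_{k+1-i}(S)v_i$. For general $y_0$, the sequence $y_k-y_0$ solves the recursion started at $0$ with input $v_k+Sy_0$. Put
\[
q_k:=\sum_{l=1}^k\psi_l,\qquad c_k(\lambda):=1-\lambda q_k(\lambda),\qquad B_k:=\sum_{l=1}^kc_l .
\]
Then
\begin{align}
y_k&=c_k(S)y_0-\sum_{i=1}^k\psi_{k+1-i}(S)v_i,\label{eq:dec1}\\
\sum_{k=1}^ly_k&=B_l(S)y_0-\sum_{k=1}^lq_{l+1-k}(S)v_k .\label{eq:dec2}
\end{align}

\begin{lem}\label{lem:poly}
For $N$ large enough, $0<\lambda\le2\|\Gamma\|_{op}$ and $0\le k\le N$, the polynomials evaluated at $\lambda$ satisfy
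\begin{gather}
|c_k|\le4,\qquad|q_k|\le\frac{10}{\lambda+1/N},\qquad|B_k|\le\frac5\rho+|q_k|,\label{eq:p1}\\
\lambda\sum_{l\ge1}\psi_l^2+\frac1N\sum_{l=0}^Nc_l^2\le\frac{C\eta}{\eta+\lambda},\label{eq:p2}\\
\lambda\sum_{l\ge1}|\psi_l|+\lambda\sum_{l\ge0}c_l^2\le\frac C\rho .\label{eq:p3}
\end{gather}
\end{lem}

The proof is in Appendix \ref{app:poly}. If $\Gamma/2\preceq S\preceq2\Gamma$, then $(S+I/N)^{-1}\preceq2(\Gamma+I/N)^{-1}$. Since $\rho^{-2}\le N$, the bounds \eqref{eq:p1} give, for $k\le N$,
\begin{equation}\label{eq:filt}
\nG{q_k(S)w}\le Cr_N(w),\qquad\|q_k(S)w\|+\|B_k(S)w\|\le C\sqrt N\,r_N(w).
\end{equation}

\subsection{The support points}

\begin{lem}\label{lem:pilot}
Let $\Delta_j^2:=\|p_j-m\|^2+2^{j/(2-\theta)}\nG{p_j-m}^2$. Then $\E[\Delta_j]\to0$.
\end{lem}

\begin{proof}
Consider \eqref{eq:pilot} in block $j$, with $N$ large. Put $\gamma=T/N=T^{\theta-1}$ and $J=(I+T\Gamma)^{-1}$. Since $\Delta_{j+1}\le\sqrt2\,\|J^{-1/2}(p_{j+1}-m)\|$, it suffices to bound the latter norm.

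Let $e_k=x_k-m$ and $\Phi_k=\ip{\nabla G(x_k)}{e_k}\ge0$. By (H3),
\[
\E\|e_k\|^2\le\E\|e_{k-1}\|^2-2\gamma(1-K\gamma)\E\Phi_{k-1}+2\gamma^2\E\|\xi\|^2 .
\]
Summing, and using $N\gamma^2=T^\theta\ge1$, we obtain
\begin{equation}\label{eq:energy}
\max_{k\le N}\E\|e_k\|^2\le CN\gamma^2,\qquad\frac1N\sum_{k<N}\E\Phi_k\le C\gamma .
\end{equation}
Write $e_k=(I-\gamma\Gamma)e_{k-1}-\gamma(\xi_{j,k}+\chi_k+\delta_k)$, where $\xi_{j,k}=\nabla_hg(X_{j,k},m)$ and $\delta_k=\nabla G(x_{k-1})-\Gamma e_{k-1}$. The $\chi_k$ are martingale differences with $\E\|\chi_k\|^2\le K\E\Phi_{k-1}$. By \eqref{eq:rel} and \eqref{eq:curv},
\[
\nS{\delta_{k+1}}\le K\min\{1,\pi(e_k)\}\nG{e_k}\le\frac{K\pi(e_k)\nG{e_k}}{\max\{1,\pi(e_k)\}^{1-\theta/2}}\le C\|e_k\|^\theta\Phi_k^{1-\theta/2}.
\]
H\"older's inequality and \eqref{eq:energy} then give $N^{-1}\sum_{k\le N}\E\nS{\delta_k}\le C\gamma T^{\theta/2}$.

Let $P_l(\lambda)=\gamma\sum_{i=0}^{l-1}(1-\gamma\lambda)^i$. Solving the recursion and averaging,
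\[
p_{j+1}-m=\frac1TP_N(\Gamma)e_0-\frac1N\sum_{k=1}^{N-1}P_{N-k}(\Gamma)(\xi_{j,k}+\chi_k+\delta_k).
\]
For $l\le N$ we have $0\le P_l(\lambda)\le\min\{T,1/\lambda\}$ on the spectrum of $\Gamma$. Therefore
\[
\|J^{-1/2}P_l(\Gamma)v\|\le2T\|J^{1/2}v\|\le2\min\{T\|v\|,\sqrt T\nS v\}.
\]
We bound the four contributions in the norm $\|J^{-1/2}\cdot\|$.
\begin{itemize}
\item That of $e_0$ is at most $2\|J^{1/2}(p_0-m)\|$, which tends to $0$ because $\Gamma$ is injective.
\item That of the $\xi_{j,k}$ has second moment at most $4\E\ip{T^\theta J\xi}\xi$. The function $T^\theta/(1+T\lambda)$ is at most $\lambda^{-\theta}$ and tends to $0$ for each $\lambda>0$. By (H3) and dominated convergence, this moment tends to $0$.
\item That of the $\chi_k$ has second moment at most $CT^\theta\gamma=CT^{2\theta-1}$.
\item That of the $\delta_k$ has mean at most $C\sqrt T\gamma T^{\theta/2}=CT^{(3\theta-1)/2}$.
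\end{itemize}
Since $\theta<1/3$, the lemma follows.
\end{proof}

\subsection{Expansion in one block}
The next result will be applied both to the estimator and to a perturbed run.

\begin{prop}\label{prop:block}
There are $N_0$ and a sequence $\epsilon_N\to0$ with the following property. Let $N\ge N_0$, and let $p\in H$ satisfy $\pi:=\pi(p-m)\le1/2$. Let $(A_k,\zeta_k)$ be independent and identically distributed, with $A_k$ distributed as $A_p$. Let $e_0$ be independent of this sequence. Suppose that $e_0$ and $\zeta_1$ are square integrable and that, for some $L$,
\[
\E[e_0\otimes e_0]\preceq LI,\qquad\E[\zeta_1\otimes\zeta_1]\preceq L\Gamma,\qquad N\nS{\E\zeta_1}^2\le L .
\]
Let $e_k$ be the $y$-component of \eqref{eq:mom} with $y_0=z_0=e_0$ and $d_k=A_ke_{k-1}+\zeta_k$. Then, for all $l\le N$ and $w\in H$,
\[
\E\Big(\sum_{k=1}^l\ip w{e_k}-\ip{B_l(\Gamma)w}{e_0}+\sum_{k=1}^l\ip{q_{l+1-k}(\Gamma)w}{\zeta_k}\Big)^2\le C\Big(\epsilon_N+\frac{\pi^2}{\rho^2}\Big)LNr_N^2(w),
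\]
where $C$ does not depend on $p$, on $L$ or on the laws of $e_0$ and $\zeta_k$.
\end{prop}

\begin{proof}
Let $S=\Gamma_p$, so that $\Gamma/2\preceq S\preceq2\Gamma$. The sequence $(e_k)$ solves the recursion with operator $S$ and input $\zeta_k+\mu_k$, where $\mu_k:=(A_k-S)e_{k-1}$. By induction, the $\mu_k$ are square integrable martingale differences.

\emph{Step 1: the noise $\mu_k$ is negligible.} Let $M_k=\E[e_k\otimes e_k]$. Since $A_k$ is independent of $e_{k-1}$, (H4a) gives $\E[\mu_k\otimes\mu_k]\preceq\nu_k\Gamma$, where
\[
\nu_k:=\inf_{\epsilon>0}\big(\epsilon\|M_{k-1}\|_{op}+\kappa_\epsilon\tr(QM_{k-1})\big).
\]
Put $\nu_k^*=\max_{1\le i\le k}\nu_i$, $\nu_0^*=0$ and $\bar\zeta=\E\zeta_1$. In \eqref{eq:dec1}, separate the contributions of $e_0$, $\bar\zeta$, $\zeta_i-\bar\zeta$ and $\mu_i$. Orthogonality of martingale differences and $\Gamma\preceq2S$ give
\[
M_k\preceq4Lc_k(S)^2+4\,q_k(S)\bar\zeta\otimes q_k(S)\bar\zeta+8(L+\nu_k^*)\,S\sum_{l=1}^k\psi_l(S)^2 .
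\]
By \eqref{eq:filt} and $r_N\le\nS\cdot$, we have $\|q_k(S)\bar\zeta\|^2\le CL$ and $\nG{q_k(S)\bar\zeta}^2\le CL/N$.

Let $\Theta=\eta(\eta I+\Gamma/2)^{-1}$, so that $\eta(\eta I+S)^{-1}\preceq\Theta\preceq I$. Since $\Gamma$ is injective, $\Theta\to0$ strongly as $N\to\infty$. Hence $t_N:=\tr(Q\Theta)+1/N\to0$. Using \eqref{eq:p1}, \eqref{eq:p2} and $Q\preceq\Gamma$, we find
\[
\|M_k\|_{op}\le C(L+\nu_k^*),\qquad\tr(QM_k)\le4L\tr(Qc_k(S)^2)+C(L+\nu_k^*)t_N .
\]
So there is $C_1$ such that, for every $\epsilon>0$ and $0\le k<N$,
\begin{equation}\label{eq:nu}
\nu_{k+1}\le C_1(\epsilon+\kappa_\epsilon t_N)(L+\nu_k^*)+4\kappa_\epsilon L\tr(Qc_k(S)^2).
\end{equation}
First take $\epsilon=1/(4C_1)$, and choose $N_0$ so that $C_1\kappa_\epsilon t_N\le1/4$ for $N\ge N_0$. Then $\nu_{k+1}\le\nu_k^*/2+CL$, and therefore $\nu_N^*\le CL$. Now insert this bound in \eqref{eq:nu} with $\epsilon$ arbitrary, average over $k$, and apply \eqref{eq:p2} to the last term. This yields
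\[
\frac1N\sum_{k=1}^N\nu_k\le CL\epsilon_N,\qquad\epsilon_N:=\inf_{\epsilon>0}(\epsilon+\kappa_\epsilon t_N)\longrightarrow0 .
\]
By \eqref{eq:filt}, it follows that
\[
\E\Big(\sum_{k=1}^l\ip{q_{l+1-k}(S)w}{\mu_k}\Big)^2\le C\epsilon_NLNr_N^2(w).
\]
In view of \eqref{eq:dec2}, it remains to replace $S$ by $\Gamma$ in $q_k$ and in $B_l$. These two operators need not commute.

\emph{Step 2: replacing $S$ in $q_k$.} The sequence $a_k:=q_k(\Gamma)w$ solves the recursion with operator $\Gamma$ and input $-w$, started at $0$. It therefore also solves the recursion with operator $S$ and input $-w-v_k$, where $v_k=(S-\Gamma)a_{k-1}$. By \eqref{eq:dec1},
\[
a_k-q_k(S)w=\sum_{i=1}^k\psi_{k+1-i}(S)v_i .
\]
By \eqref{eq:rel} and \eqref{eq:filt}, $\|S^{-1/2}v_i\|\le\sqrt2\nS{v_i}\le C\pi r_N(w)$. Represent $S$ as a multiplication operator, and apply Young's convolution inequality at each value of $\lambda$. With \eqref{eq:p3}, this gives
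\[
\sum_{k\le N}\nG{a_k-q_k(S)w}^2\le2\sup_\lambda\Big(\lambda\sum_l|\psi_l(\lambda)|\Big)^2\sum_{i\le N}\|S^{-1/2}v_i\|^2\le C\frac{\pi^2}{\rho^2}Nr_N^2(w).
\]
For deterministic $u_k$, separating mean and variance gives $\E(\sum_{k\le l}\ip{u_k}{\zeta_k})^2\le2L\sum_k\nG{u_k}^2$. So this replacement has the announced cost.

\emph{Step 3: replacing $S$ in $B_l$.} Let $\|u\|=1$. The sequence $c_k(S)u$ solves the recursion with operator $\Gamma$ and input $(S-\Gamma)c_{k-1}(S)u$, started at $u$. By \eqref{eq:dec2}, \eqref{eq:rel}, the Cauchy--Schwarz inequality and \eqref{eq:p3},
\[
|\ip{(B_l(S)-B_l(\Gamma))w}u|\le\pi\sum_{k=1}^l\nG{a_{l+1-k}}\nG{c_{k-1}(S)u}\le C\pi\rho^{-1/2}\sqrt N\,r_N(w).
\]
Take the supremum over $u$ and use $\E[e_0\otimes e_0]\preceq LI$ to conclude.
\end{proof}

\subsection{Proof of Theorems \ref{th:reg}, \ref{th:all} and \ref{th:var}}

\emph{Step 1: the estimator in block $j$.} Let $\E_j$ be the expectation given the earlier blocks, and let $\pi_j=\pi(p_j-m)$. Since $T^{\theta-1}=T/N\le N^{-2/5}$,
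\begin{equation}\label{eq:pij}
\pi_j\le K\Delta_j\sqrt{T/N}\le K\Delta_j\rho .
\end{equation}
Assume that $N\ge N_0$ and $\pi_j\le1/2$. The sequence $e_k=y_k-m$ is of the form considered in Proposition \ref{prop:block}, with $e_0=p_j-m$ and $\zeta_k=g_k-A_k(p_j-m)$. By \eqref{eq:lip},
\[
\E_j\ip{\zeta_k-\xi_{j,k}}u^2\le C\Delta_j^2\nG u^2 .
\]
Moreover $\E_j\zeta_k=\int_0^1(\Gamma_{m+te_0}-\Gamma_{p_j})e_0\,dt$. Hence, by \eqref{eq:rel} and \eqref{eq:pij},
\[
N\nS{\E_j\zeta_k}^2\le4N\pi_j^2\nG{e_0}^2\le C\Delta_j^4 .
\]
We may thus take $L=C(1+\Delta_j^4)$. By \eqref{eq:filt}, dropping the term in $e_0$ and replacing $\zeta_k$ by $\xi_{j,k}$ costs at most $C(\Delta_j^2+\Delta_j^4)Nr_N^2(w)$ in second moment. With $\omega_j^2:=(\epsilon_N+\Delta_j^2)(1+\Delta_j^4)$, we obtain
\begin{equation}\label{eq:E1}
\E_j\Big(\sum_{k=1}^l\ip w{y_k-m}+\sum_{k=1}^l\ip{q_{l+1-k}(\Gamma)w}{\xi_{j,k}}\Big)^2\le C\omega_j^2Nr_N^2(w).
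\end{equation}

\emph{Step 2: the variance estimate in block $j$.} Let $s_k,s_i'$ be independent symmetric signs, independent of the data, and let $(\mathsf e_i)$ be an orthonormal basis of $H$. Apply Proposition \ref{prop:block} with $\zeta_k=s_kg_k$ and $e_0=\sqrt\tau\sum_{i\le D}s_i'\mathsf e_i$, where $D$ is finite. We may take $L=C(1+\Delta_j^2)$, whatever $D$. Using \eqref{eq:lip} to replace $g_k$ by $\xi_{j,k}$, we see that the two variables
\[
\sum_{k=1}^l\ip w{e_k}\qquad\text{and}\qquad\ip{B_l(\Gamma)w}{e_0}-\sum_{k=1}^ls_k\ip{q_{l+1-k}(\Gamma)w}{\xi_{j,k}}
\]
have a difference whose second moment under $\E_j$ is at most $C\omega_j^2Nr_N^2(w)$.

The state $\mathbf x_k=(e_k,z_k,\sum_{i=1}^ke_i)$ of this run satisfies $\mathbf x_k=F_k\mathbf x_{k-1}-s_kf_k$. Given the data, its second moment therefore follows \eqref{eq:cov}, except that in $\mathcal C_0$ the identity is replaced by the projector on $\mathsf e_1,\dots,\mathsf e_D$. Apply the triangle inequality in $L^2$ with respect to the signs, then let $D$ increase to $\dim H$. By Fatou's lemma,
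\begin{equation}\label{eq:E2}
\E_j\bigg(\ip{\mathcal C^{33}_{j,l}w}w^{1/2}-\Big[\tau\|B_l(\Gamma)w\|^2+\sum_{k=1}^l\ip{q_{l+1-k}(\Gamma)w}{\xi_{j,k}}^2\Big]^{1/2}\bigg)^2\le C\omega_j^2Nr_N^2(w).
\end{equation}

\emph{Step 3: summing over the blocks.} To prove the uniform statements, we let $w=w_n\ne0$ be an arbitrary deterministic sequence. Let $R_{j,n}$ be the sum of the absolute values of the two errors that are squared in \eqref{eq:E1} and \eqref{eq:E2}, taken at $l=n_j$. We claim that
\begin{equation}\label{eq:sum}
\sum_{j\le\log_2n}R_{j,n}=o_P\big(\sqrt n\,r_n(w)\big).
\end{equation}
Fix $j_0$ with $2^{j_0}\ge N_0$. For large $n$, the blocks $j<j_0$ contribute at most $\|w\|$ times a finite random variable that depends neither on $n$ nor on $w$. This is negligible, because $\|w\|\le Cr_n(w)$.

By \eqref{eq:pij}, Lemma \ref{lem:pilot} and Markov's inequality, the probability that $\pi_j>1/2$ for some $j\ge j_0$ is at most $C2^{-j_0/5}$. Lemma \ref{lem:pilot} also gives $\E[\omega_j^{1/3}]\to0$, since $\omega_j^{1/3}\le(\epsilon_N^{1/6}+\Delta_j^{1/3})(1+\Delta_j^{2/3})$. By subadditivity of the cube root, Jensen's inequality and $r_N\le r_n$,
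\[
\E\bigg[\Big(\sum_{j_0\le j\le\log_2n}\frac{R_{j,n}\mathbf 1_{\pi_j\le1/2}}{\sqrt n\,r_n(w)}\Big)^{1/3}\bigg]\le C\sum_{j_0\le j\le\log_2n}\Big(\frac{2^j}n\Big)^{1/6}\E[\omega_j^{1/3}].
\]
The right side tends to $0$ by Toeplitz's lemma. Letting $j_0\to\infty$ proves \eqref{eq:sum}.

For $i=2^j+k-1\le n$, let $a_{n,i}:=q_{n_j+1-k}(\Gamma)w$. Here and below, the polynomials are those of block $j$. Define
\begin{equation}\label{eq:VW}
V_n(w):=\frac1n\sum_{i=1}^n\ip{\Sigma'a_{n,i}}{a_{n,i}},\qquad W_n(w):=\frac1n\sum_{j\le\log_2n}\|B_{n_j}(\Gamma)w\|^2 .
\end{equation}
From \eqref{eq:sum}, and the triangle inequality in $\ell^2$ for the second line, we get
\begin{align}
\sqrt n\ip w{\widehat m_n-m}&=-\frac1{\sqrt n}\sum_{i=1}^n\ip{a_{n,i}}{\xi_i}+o_P(r_n(w)),\label{eq:lin}\\
\ip{\Sigma_nw}w^{1/2}&=\Big[\tau W_n(w)+\frac1n\sum_{i=1}^n\ip{a_{n,i}}{\xi_i}^2\Big]^{1/2}+o_P(r_n(w)).\label{eq:quad}
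\end{align}

\emph{Step 4: arbitrary functionals.} For $S=\Gamma$, the bounds \eqref{eq:filt} extend to the finitely many small blocks after enlarging $C$. Thus $\nG{a_{n,i}}\le Cr_n(w)$, $\|a_{n,i}\|\le C\sqrt n\,r_n(w)$ and $V_n(w)+W_n(w)\le Cr_n^2(w)$. The variables $Y_{n,i}=-\ip{a_{n,i}}{\xi_i}/(\sqrt n\,r_n(w))$ are independent and centered, and their variances sum to $V_n(w)/r_n^2(w)\le C$. By (H4b),
\[
\sum_{i=1}^n\E Y_{n,i}^4\le C\inf_{\epsilon>0}\Big(\epsilon+\frac{\kappa_\epsilon}n\Big)\longrightarrow0 .
\]
By the Cauchy--Schwarz inequality, $\sum_i\E|Y_{n,i}|^3\to0$. The characteristic function of $\sum_iY_{n,i}$ differs from that of the centered normal law with the same variance by at most $C|t|^3\sum_i\E|Y_{n,i}|^3$ (Lindeberg's replacement bound). With \eqref{eq:lin}, this proves Theorem \ref{th:all}. Chebyshev's inequality gives $\sum_i(Y_{n,i}^2-\E Y_{n,i}^2)\to0$ in probability. With \eqref{eq:quad}, this proves the first part of Theorem \ref{th:var}.

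\emph{Step 5: regular functionals.} Fix $w=\Gamma^{1/2}v$, so that $r_n(w)\le\|v\|$. Then
\[
\ip{q_k(\Gamma)w}\xi=\mathcal L\big(\Gamma q_k(\Gamma)v\big)=\ell_w-\mathcal L\big(c_k(\Gamma)v\big).
\]
By \eqref{eq:p2} and dominated convergence, $N^{-1}\sum_{k\le N}\|c_k(\Gamma)v\|^2\to0$. Summing over the blocks and using Toeplitz's lemma,
\[
\frac1n\sum_{i=1}^n\E\big(\ip{a_{n,i}}{\xi_i}-\ell_w(X_i)\big)^2\longrightarrow0 .
\]
With \eqref{eq:lin}, this proves Theorem \ref{th:reg}. It also shows that $V_n(w)\to\sigma^2(w)$. Finally, by \eqref{eq:p1}, the function $\max_{l\le N}\lambda B_l(\lambda)^2/N$ is uniformly bounded and tends to $0$ for each $\lambda>0$. Hence $W_n(w)\to0$, which completes the proof of Theorem \ref{th:var}. \qed

\subsection{Proof of Corollary \ref{cor:ci}}
The last complete block at time $n$ has length $N>n/4$. In this block, the definition of $c_k$ gives
\begin{equation}\label{eq:id}
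N=B_N(\lambda)+\lambda\sum_{k=1}^Nq_k(\lambda).
\end{equation}
By the Cauchy--Schwarz inequality, $N^2\le(1+N\lambda)(B_N^2+\lambda\sum_kq_k^2)$. Integrating against the spectral measure $\mu_w$ of $\Gamma$ at $w$ and using (H5), we get
\[
V_n(w)+\tau W_n(w)\ge\tfrac1{16}\min\{\sigma_0^2,\tau\}\,r_n^2(w).
\]
With Theorem \ref{th:var}, this proves the statement on the length in (i).

For the coverage, take any sequence $w_n\ne0$. Every subsequence has a further subsequence along which $V_n/r_n^2\to\alpha$ and $(V_n+\tau W_n)/r_n^2\to\alpha'$, with $\alpha'>0$ and $\alpha\le\alpha'$. Along it, Theorems \ref{th:all} and \ref{th:var} show that $\sqrt n\ip{w_n}{\widehat m_n-m}/\ip{\Sigma_nw_n}{w_n}^{1/2}$ converges in law to $\mathcal N(0,\alpha/\alpha')$. The limiting coverage is then at least $1-\delta$, which proves (i).

Part (ii) follows from Theorems \ref{th:reg} and \ref{th:var}, since $\sigma^2(w)\ge\sigma_0^2\nS w^2>0$.

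For (iii), the subsequence argument applies with $\alpha=\alpha'$ once we know that $V_n(w)\ge c\,r_n^2(w)$. By \eqref{eq:p1}, there is $C_2$ such that $|B_N(\lambda)|\le N/2$ for $\lambda\ge C_2/n$ and $n$ large. For such $\lambda$, \eqref{eq:id} gives $\lambda\sum_kq_k^2\ge N/(4\lambda)$. Also $n\,\mu_w([0,C_2/n))\le(1+C_2)r_n^2(w)$. Hence, for any $n'\ge1$,
\[
\frac{16}{\sigma_0^2}V_n(w)\ge\int_{\lambda\ge C_2/n}\frac{d\mu_w(\lambda)}\lambda\ge r_{n'}^2(w)-(1+C_2)\frac{n'}n\,r_n^2(w).
\]
Take $n'=\lceil\epsilon n\rceil$. For large $n$, the right side is at least $(c\epsilon^\beta-C\epsilon)n^\beta$, with constants that now depend on $w$. Since $\beta<1$, a small $\epsilon$ gives the required bound. \qed

\subsection{Proof of Theorem \ref{th:neg}}
Write $m_k(h)$ for the iterates started at $h$, and let $Z_n(h,v)=\sqrt n\ip{\Gamma^{1/2}v}{\overline m_n(h)-m}$. This is a continuous function of $(h,v)$. By Fatou's lemma, the sets
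\[
E_M:=\{(h,v):\ \Pb(|Z_n(h,v)|>M)\le1/10\ \text{ for all }n\},\qquad M\in\mathbb N,
\]
are closed. Their union contains every pair for which $Z_n$ is tight, so it is enough to show that each has empty interior. Suppose that $E_M$ contains the product of the closed balls of radius $\epsilon$ around $h$ and $v$.

For a unit vector $e$, let $D_k=(m_k(h+\epsilon e)-m_k(h))/\epsilon$. Then $D_1=e$ and $D_{k+1}=(I-\gamma_k\bar A_k)D_k$, where $\bar A_k$ is the average of $\nabla_h^2g(X_{k+1},\cdot)$ over the segment joining the two iterates. We have $0\preceq\bar A_k\preceq L_0I$, and $\E\ip{\bar A_ke}e\le(1+K)\nG e^2$ by (H2). Moreover,
\[
\|D_{k+1}\|^2\le\|D_k\|^2-\gamma_k(2-\gamma_kL_0)\ip{\bar A_kD_k}{D_k}.
\]
Only finitely many $k$ satisfy $\gamma_kL_0>1$, so $\sum_k\gamma_k\ip{\bar A_kD_k}{D_k}\le C$ with a deterministic $C$ independent of $e$. Since $\ip e{D_k}-1=-\sum_{i<k}\gamma_i\ip{\bar A_ie}{D_i}$, the Cauchy--Schwarz inequality gives
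\begin{equation}\label{eq:memory}
\E\max_{k\le n}\big(\ip e{D_k}-1\big)^2\le C\nG e^2\sum_{i\le n}\gamma_i .
\end{equation}

Since $\Gamma$ is injective and has $0$ in its spectrum, there is a sequence $\lambda\to0$ for which the spectral subspace of $[\lambda,2\lambda]$ contains a unit vector $e$. The vector $v'=\sqrt\lambda\,\Gamma^{-1/2}e$ has norm at most $1$. Fix $t>0$ and take $n=\lceil t/\lambda\rceil$. As $\sum_{i\le n}\gamma_i=o(n)$, the right side of \eqref{eq:memory} tends to $0$. Consequently
\[
Z_n(h+\epsilon e,v+\epsilon v')-Z_n(h+\epsilon e,v)-Z_n(h,v+\epsilon v')+Z_n(h,v)=\epsilon^2\sqrt{n\lambda}\;\frac1n\sum_{k=1}^n\ip e{D_k}
\]
tends to $\epsilon^2\sqrt t$ in probability. But the four points belong to $E_M$, so the left side is at most $4M$ with probability at least $3/5$. This is a contradiction for $t$ large. \qed

\appendix
\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}
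Put $a=\rho+\eta\lambda$ and $b=\rho\lambda$. Both lie in $(0,1/2]$ for $N$ large. Take $S=\lambda$ and $y_0=z_0=0$, with the convention $y_{-1}=v_0=0$. Subtracting two consecutive equations for $y$ in \eqref{eq:mom} eliminates $z$:
\[
y_k-(2-a-b)y_{k-1}+(1-a)y_{k-2}=-(\rho+\eta)v_k+\eta v_{k-1}.
\]
Let $(\phi_k)$ solve the homogeneous equation with $\phi_0=0$ and $\phi_1=1$, and let $\phi_k'=\phi_{k+1}-\phi_k$. The homogeneous equation reads
\begin{equation}\label{eq:phi}
\phi_k'-\phi_{k-1}'+a\phi_{k-1}'+b\phi_k=0,\qquad k\ge1 .
\end{equation}
We have $\psi_k=\rho\phi_k+\eta\phi_{k-1}'$, and so $q_k=\rho\sum_{l\le k}\phi_l+\eta\phi_k$. Summing \eqref{eq:phi} gives $b\sum_{l\le k}\phi_l=1-\phi_k'-a\phi_k$. Hence
\[
c_k=\phi_k'+\rho\phi_k,\qquad B_k=\phi_{k+1}-1+q_k-\eta\phi_k .
\]

The characteristic roots $\varrho_1,\varrho_2$ have a positive sum, product $1-a$, and satisfy $(1-\varrho_1)(1-\varrho_2)=b$. They are therefore either both in $(0,1)$, or conjugate with modulus $\sqrt{1-a}$. In both cases one of them has modulus at most $1-a/2$. From $\phi_k=\sum_{i=0}^{k-1}\varrho_1^i\varrho_2^{k-1-i}$, we obtain
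\[
|\phi_k|\le\frac2a,\qquad\sum_k|\phi_k|\le\frac1{(1-|\varrho_1|)(1-|\varrho_2|)}\le\max\Big\{\frac1b,\frac4{a^2}\Big\}.
\]
The formulas for the variance and the first autocovariance of a stationary autoregression of order two give
\[
\sum_{k\ge0}\phi_k^2=\frac{2-a}{ab(4-2a-b)}\le\frac1{ab},\qquad\sum_{k\ge0}\phi_k'^2=\frac2{a(4-2a-b)}\le\frac1a .
\]
Let $\mathcal E_k=(1-\frac{a+b}2)\phi_k'^2+\frac b2(\phi_k^2+\phi_{k+1}^2)$. Multiplying \eqref{eq:phi} by $\phi_k'+\phi_{k-1}'$ shows that $\mathcal E_k-\mathcal E_{k-1}=-\frac a2(\phi_k'+\phi_{k-1}')^2$. Since $\mathcal E_0\le1$, we get $|\phi_k'|\le\sqrt2$.

It follows that $|\psi_k|\le4$ and $|c_k|\le4$, so $|q_k|\le\min\{4N,5/\lambda\}$ for $k\le N$. With the formula for $B_k$, this gives \eqref{eq:p1}. Next, using $\rho=\eta^2$ and $a^2\ge4\rho\eta\lambda$,
\begin{gather*}
\lambda\sum_l\psi_l^2\le\frac{2\rho}a+\frac{2\eta^2\lambda}a\le\frac{2\eta}{\eta+\lambda}+2\eta,\qquad
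\sum_lc_l^2\le\frac2a+\frac{2\rho}{a\lambda}\le\frac2\rho+\frac2\lambda,\\
\lambda\sum_l|\psi_l|\le3\eta\lambda\max\Big\{\frac1b,\frac4{a^2}\Big\}\le\frac3\rho .
\end{gather*}
These bounds give \eqref{eq:p3}. They also give \eqref{eq:p2}, because $|c_l|\le4$, $1/(N\rho)\le\eta$ and $\lambda$ is bounded. \qed

\section{Proof of Propositions \ref{prop:logit} and \ref{prop:kernel}}\label{app:ex}
We first show that, under (D1) or (D2), for every $\epsilon>0$ there is $\kappa_\epsilon$ such that
\begin{equation}\label{eq:design}
\E\big[\ip{MU}U\ip Uu^2\big]\le\big(\epsilon\|M\|_{op}+\kappa_\epsilon\tr(\Gamma_UM)\big)\ip{\Gamma_Uu}u .
\end{equation}
Under (D1), write $\ip{MU}U=\sum_i\ip U{M^{1/2}\mathsf e_i}^2$ and apply the Cauchy--Schwarz inequality to each term. Under (D2), let $\Pi$ be the projector on the first $D$ eigenvectors of $\Gamma_U$, and let $\lambda_D$ be the $D$-th eigenvalue. For $D$ large, compactness gives $\|(I-\Pi)U\|^2\le\epsilon/2$ almost surely. Then
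\[
\ip{MU}U\le\epsilon\|M\|_{op}+2\|U\|^2\tr(\Pi M)\le\epsilon\|M\|_{op}+C\lambda_D^{-1}\tr(\Gamma_UM),
\]
which proves \eqref{eq:design}.

In all the examples, $A_h$ is $U\otimes U$ times a scalar in $[0,1]$, and $\xi=-RU$ with $\E[R^4|U]\le C$. The differentiability in (H1) follows by dominated convergence. Suppose that $\Gamma\succeq c\,\Gamma_U$, which we check below. Then $\Gamma$ is injective and $\Sigma'\preceq C\Gamma$. Moreover \eqref{eq:design} gives (H4a) with $Q=\Gamma$, and (H4b) on taking $M=u\otimes u$. It remains to check (H2), the rest of (H3), and (H5). We write $e=h-m$.

\emph{Least squares.} Here $\Gamma_h=\Gamma_U$, so (H2) and (H5) are immediate, and $\E\|\xi\|^2<\infty$. The last part of (H3) is \eqref{eq:design} with $M=I$ and $u=e$.

\emph{Functional logistic regression.} We have $A_h=\varsigma(\ip Uh)U\otimes U$, where $\varsigma(t)=e^t/(1+e^t)^2$ is $1$-Lipschitz, and $|R|=(1+\exp(Y\ip Um))^{-1}$. Choose $t$ with $\Pb(|\ip Um|>t)\le1/(4\kappa)$. By the Cauchy--Schwarz inequality and (D1),
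\[
\E\big[\ip Uu^2\mathbf 1_{|\ip Um|\le t}\big]\ge\tfrac12\ip{\Gamma_Uu}u .
\]
Hence $\Gamma\succeq c\,\Gamma_U$ and $\Sigma'\succeq c\,\Gamma_U$, which gives (H5). Next,
\[
|\ip{(\Gamma_h-\Gamma)u}u|\le\E\big[\min\{1,|\ip Ue|\}\ip Uu^2\big]\le C\min\{1,\nG e\}\nG u^2,
\]
which is (H2) with $\theta=0$. Finally, $\|\xi\|\le\|U\|$ and $\|\nabla_hg(X,h)-\xi\|\le\|U\|\min\{1,|\ip Ue|\}$. By \eqref{eq:design}, the second moment of the latter is at most $C\min\{1,\nG e^2\}$. By \eqref{eq:curv}, this is at most $C\ip{\nabla G(h)}e$, which gives (H3).

\emph{Kernel logistic regression.} The space $H$ embeds in a H\"older space, so $t\mapsto\mathsf k(\cdot,t)$ is continuous and (D2) holds. Since $\ip Um$ is bounded, both $\Gamma$ and $\Sigma'$ are comparable to $\Gamma_U$. This gives (H5), and shows that $\nG\cdot$ is equivalent to the $L^2$ norm.

We use two classical facts on Sobolev spaces of order $s>d/2$ on the cube \cite{AF,ET}. The first is the interpolation inequality $\|e\|_\infty\le C\|e\|_{H^s}^{d/(2s)}\|e\|_{L^2}^{1-d/(2s)}$. It gives (H2), because $|\ip{(\Gamma_h-\Gamma)u}u|\le C\min\{1,\|e\|_\infty\}\nG u^2$. The second is that the $i$-th singular value of the embedding of $H^s$ in $L^2$ is $O(i^{-s/d})$. The eigenvalues of $\Gamma$ are thus $O(i^{-3})$, and $\E\|\Gamma^{-\theta/2}\xi\|^2\le C\tr(\Gamma^{1-\theta})<\infty$.

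Lastly, $\nabla_hg(X,h)-\xi=\bar Ae$ with $0\preceq\bar A\preceq CI$. Hence $\E\|\bar Ae\|^2\le C\E\ip{\bar Ae}e=C\ip{\nabla G(h)}e$, which completes (H3). \qed

\end{document}
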